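\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Task Replication with Non-Identical Deadlines in Vehicular Clouds: Large-System Limits on Extending Balanced Assignment under Time-Varying Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In encounter-based vehicular cloud computing, a roadside unit hands replicas of its tasks to passing vehicles. Each replica returns after an exponential time and cannot be withdrawn. For a common deadline, the balanced-task-assignment (BETA) policy of Jiang, Zhou, Guo and Niu is optimal, although it knows neither the traffic nor the load. They conjectured that a utility function extends BETA to non-identical deadlines. We determine how good an extension can be. We consider $K$ distinct deadlines and Poisson traffic of time-varying intensity, in the limit where tasks and vehicles grow in proportion. We ask by what factor the traffic must be multiplied for a policy to have a vanishing violation ratio whenever the optimal policy does. For policies that do not know the future traffic intensity, the worst-case factor is exactly $K$, so nothing improves on dividing the vehicles evenly among $K$ separate copies of BETA. If the intensity is known, the factor is $\Theta(\log K)$ for the best load-independent utility that sees a task only through its deadline and replica count and decreases in that count. Both lower bounds use strongly varying traffic. Under constant traffic a factor of $48$ suffices, but no such utility minimizes the violation ratio asymptotically for all loads, even with two deadlines.
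\end{abstract}

\begin{IEEEkeywords}
Vehicular cloud computing, task replication, hard deadline, index policy, resource augmentation, lower bound.
\end{IEEEkeywords}

\section{Introduction}
Modern vehicles carry more computing power than they use, and vehicular cloud computing (VCC) offers the surplus to nearby users. In an encounter-based VCC system, a roadside unit (RSU) holds a batch of tasks and hands one to each vehicle that passes. The output comes back when the vehicle next meets an RSU. Because this delay is random, the RSU gives the same task to several vehicles and keeps the first output. A replica cannot be recalled, so all other vehicles committed to that task are wasted.

Jiang, Zhou, Guo and Niu \cite{jiang} studied this system with a common deadline. They showed that it is optimal to replicate an unfinished task with the fewest replicas, a rule that they named balanced task assignment (BETA). They also observed that its optimality does not depend on the process by which vehicles reach the RSU \cite[Sec.~V]{jiang}. Thus BETA needs no traffic forecast and no tuning to the number of tasks. Their conclusion conjectures that BETA extends to non-identical deadlines by means of a utility function. The conjecture is plausible: for preemptible jobs of fixed size on one processor, earliest-deadline-first (EDF) scheduling needs no forecast either, and meets all deadlines whenever any schedule does \cite{edf}.

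Related work has addressed other aspects of the problem. Chen and Xu \cite{chen} learn which vehicles to use for tasks with individual deadlines, in a model that decouples into one subproblem per task. Sun, Zhou and Niu \cite{sun} optimize the number of replicas, and replication in queueing systems is treated in \cite{shroff}. Feedback on the outcome of earlier attempts is the subject of shoot-look-shoot theory \cite{sls}. The closest work on index rules is by Yu, Xu and Tong \cite{yu}. For deadline scheduling without replication, they give a small example in which no index policy is optimal, and prove that Whittle's index is asymptotically optimal in light traffic. We know of no earlier bound on the loss of extensions of BETA to several deadlines. To measure this loss we borrow resource augmentation from online scheduling \cite{kp,phillips}.

Specifically, we let tasks and vehicles grow in proportion, with $K$ distinct deadlines, exponential return times, and Poisson traffic whose intensity may vary in time. We ask how much extra traffic a policy needs to make its violation ratio vanish on every instance where the optimum does. The contributions are as follows.
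\begin{itemize}
\item Without advance knowledge of the intensity, the worst-case factor is exactly $K$ (Theorem~\ref{thm:K}). The lower bound covers all adaptive randomized policies. It is attained by running BETA separately for each deadline on a $1/K$ share of the vehicles.
\item With known intensity, the best load-independent utility policy needs a worst-case factor of $\Theta(\log K)$ (Theorem~\ref{thm:log}). Here the utility sees a task through its deadline and replica count, and decreases in the count, as in BETA. The upper bound comes from a new policy based on virtual deadlines.
\item Under the constant traffic of \cite{jiang}, one such utility policy needs only a factor of $48$ for every $K$ (Theorem~\ref{thm:steady}). However, none is asymptotically optimal for all loads, already for $K=2$ (Theorem~\ref{thm:gap}).
\end{itemize}

Section~\ref{sec:model} gives the model and Section~\ref{sec:fluid} a benchmark for a single deadline. Sections~\ref{sec:unknown} and~\ref{sec:known} treat unknown and known traffic. Section~\ref{sec:road} treats steady traffic, and Section~\ref{sec:end} concludes. The proofs are in the appendices.

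We write $F(x)=1-e^{-x}$ for $x\ge0$ and $F(x)=0$ for $x<0$. The scale of the system is $m$. The notation $o(\cdot)$ and the phrase ``with high probability'' (w.h.p.) refer to $m\to\infty$ with all other parameters fixed.

\section{System Model and Problem Formulations}
\label{sec:model}
Fix deadlines $0<d_1<\dots<d_K$. A \emph{load} is a vector $n\in[0,\infty)^K$, and a \emph{traffic profile} is a bounded measurable function $a:[0,d_K]\to[0,\infty)$. We call $A(I)=\int_I a$ the traffic \emph{mass} of an interval $I$. At scale $m$, the RSU holds $\lceil mn_k\rceil$ tasks of \emph{class} $k$ at time $0$, each with deadline $d_k$. We make two assumptions.
\begin{enumerate}
\item \emph{Poisson meetings:} Vehicles meet the RSU according to a Poisson process of intensity $ma(t)$. Each receives at most one replica of one task.
\item \emph{Memoryless, non-purging service:} Replicas return after independent exponential times of mean $1$ and cannot be withdrawn. A task finishes when its first replica returns, and the RSU observes returns at once.
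\end{enumerate}
For $K=1$ and constant $a$, this is the continuous-time form of the decision process in \cite[Sec.~III]{jiang}, with time measured in units of $1/(B\mu)$. Multiplying $a$ by $c$ means recruiting $c$ times as many vehicles with the same return rate.

A \emph{policy} specifies, for each $m$, a possibly randomized assignment rule that depends on the observed past. A \emph{violation} is a task that is unfinished at its deadline. A task is \emph{active} while it is unfinished and its deadline has not passed.

Let $r_i(t)$ be the number of replicas given to task $i$ by time $t$, and call $\int_0^t r_i$ its \emph{hazard}. An unfinished task finishes at rate $r_i$. We may therefore let it finish when its hazard reaches a \emph{threshold} $E_i$, where the $E_i$ are independent unit exponentials.

\begin{definition}
A policy \emph{serves} $(n,a)$ if its expected number of violations is $o(m)$. The pair $(n,a)$ is \emph{feasible} if some policy serves it.
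\end{definition}

The conjecture in \cite{jiang} does not specify a class of utility functions. We use the following one.

\begin{definition}
\label{def:utility}
A \emph{utility policy} gives an active class-$k$ task with $r$ replicas a utility $U(t,k,r)$ that is strictly decreasing in $r$. The function $U$ may also depend on $m$, the deadlines, the meeting times so far, and independent random marks of the vehicles. Each vehicle receives the task of highest utility if that utility is positive, and nothing otherwise. Ties go to the lowest class and then the lowest task index.
\end{definition}

\begin{remark}
By memorylessness, $(k,r)$ is the complete state of an active task. Monotonicity in $r$ makes the policy follow BETA within each class. Policies that never leave a vehicle empty are the case $U>0$.
\end{remark}

We study two worst-case factors.
\begin{itemize}
\item $c_{\rm obl}(K)$ is the infimum of $c$ with the following property. For all $K$ deadlines and every $n$, one policy serves $(n,ca)$ for every $a$ such that $(n,a)$ is feasible.
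\item $c_{\rm util}(K)$ is the infimum of $c$ with the following property. For all $K$ deadlines and every $a$, one utility policy serves $(n,ca)$ for every $n$ such that $(n,a)$ is feasible.
\end{itemize}

\section{Fluid Benchmark for a Single Class}
\label{sec:fluid}
Fix a policy, a scale $m$ and a nonempty class with deadline $d$. Let $mu(t)$ be the expected number of its unfinished tasks, $mz(t)$ the expected number of replicas that they hold, and $mb(t)$ the expected rate at which they receive vehicles. We call $(u,z)$ on $[0,d]$ a \emph{trajectory} of the class, and put $\rho=z/u$. The rates $b$ of the classes sum to at most $a$.

Let $\varphi$ be the piecewise linear interpolation of $x^2$ at the integers, and let $\psi(x)=\varphi(x)-x^2$. Then $0\le\psi\le1/4$, and $\psi$ is $1$-Lipschitz.

\begin{lemma}
\label{lem:traj}
Every trajectory has $u>0$ and $z(0)=0$, and almost everywhere
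\begin{equation}
\label{eq:traj}
u'=-z,\qquad z'\le b,\qquad \rho'\le b/u-\psi(\rho).
\end{equation}
\end{lemma}

For $\nu>0$ and a profile $b$, consider
\begin{equation}
\label{eq:ode}
h''=be^{h}-\psi(h'),\quad h(0)=-\ln\nu,\quad h'(0)=0.
\end{equation}
Put $u_b=e^{-h}$, with $u_b=0$ from the blow-up time of $h$ onward.

\begin{lemma}
\label{lem:beta}
Let a class have between $m\nu$ and $m\nu+o(m)$ tasks. If it receives vehicles at expected rate at most $mb$, then $u\ge u_b$. If it is run by BETA on a Poisson stream of intensity $mb$, then $u(d)\to u_b(d)$, uniformly over profiles $b\le a$.
\end{lemma}

\begin{lemma}
\label{lem:clean}
Suppose $a\ge\alpha$ on an interval of length $w$. Let $\nu\le\alpha w^2/6$ if $w\le1$, and $\nu\le\alpha\lfloor w\rfloor/6$ if $w\ge1$. Given at most $m\nu+o(m)$ tasks, the vehicles of that interval suffice to finish all but an expected $o(m)$ of them by its end.
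\end{lemma}

A \emph{split-BETA} policy marks each vehicle independently with at most one class, using probabilities that may depend on time, and applies BETA within the marked class. It is a utility policy, with $U=1/(r+1)$ for the marked class and $U=-1-r$ for the others.

\begin{coro}
\label{cor:tuned}
For every $(n,a)$, some split-BETA policy that depends on both $n$ and $a$ has at most $o(m)$ more expected violations than the optimum.
\end{coro}
\begin{IEEEproof}
The lemmas and the corollary are proved in Appendix~\ref{app:fluid}.
\end{IEEEproof}

\begin{remark}
Lemma~\ref{lem:beta} is a large-system form of the optimality of BETA \cite[Thm.~1]{jiang}, which we prove directly. Corollary~\ref{cor:tuned} shows that utility policies lose nothing when they are fully tuned. The losses below arise when the traffic or the load is withheld.
\end{remark}

\section{Exact Limit under Unknown Traffic}
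\label{sec:unknown}
\begin{theorem}
\label{thm:K}
For every $K\ge1$, $c_{\rm obl}(K)=K$. More precisely:
\begin{enumerate}
\item Split-BETA with uniform marks serves $(n,Ka)$ whenever $(n,a)$ is feasible.
\item For every $c<K$ there are deadlines, a load $n$ and piecewise constant profiles $a^{(1)},\dots,a^{(K)}$ such that each $(n,a^{(j)})$ is feasible, but no single policy serves all the pairs $(n,ca^{(j)})$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:K}.
\end{IEEEproof}

\begin{remark}
All $K$ profiles begin with the same burst of vehicles. Later, a small group of vehicles arrives just before each deadline. A small group can finish a whole class, because the RSU keeps directing new vehicles to the shrinking set of unfinished tasks. In profile $j$, the group for class $j$ is so thin that the class needs almost the whole burst. The RSU must divide the burst before it learns $j$. The groups for the other classes cannot repair the error, since they are too few and arrive before class $j$ has produced useful feedback, or after its deadline.
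\end{remark}

\section{Performance of Utility Policies under Known Traffic}
\label{sec:known}
When $a$ is known, a utility policy can do much better than an even split. Let $K\ge2$, and let $\kappa_k\le A[0,d_k]$ be the supremum of $n_k$ over feasible pairs $(n,a)$. Classes with $\kappa_k=0$ can be ignored. Put $v_k=\kappa_k/K$.

The \emph{virtual deadline} $\tau_k$ is the supremum of the times $t\in[0,d_k]$ with the following property. For every $\varepsilon>0$, some trajectory of class $k$ under $a$, for some scale, load and policy, satisfies
\begin{equation}
\label{eq:virtual}
u(0)\ge v_k,\qquad u(t)\ge u(0)/2,\qquad u(d_k)\le\varepsilon.
\end{equation}
The time $t=0$ has this property. Informally, $\tau_k$ is the latest time at which a sizeable class can still be half unfinished and yet meet its deadline. Define
\begin{align*}
Q_k&=\int_0^{\tau_k} F(\tau_k-t)a(t)\,dt,\\
f_k(t)&=F(\tau_k-t)/Q_k,\qquad \Phi_k(t)=\int_0^t f_k a,\\
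I_k&=\{t:1/3\le\Phi_k(t)\le2/3\}.
\end{align*}
Appendix~\ref{app:upper} shows that $Q_k>0$. With $L=2\ln K+17$, let
\begin{equation}
\label{eq:quota}
q_k(t)=\frac{3L}{Q_k}\,A(I_k\cap[0,t]).
\end{equation}
For integers $1\le r\le q_k(\tau_k)$, the $r$-th replica of a class-$k$ task is \emph{due} at $\sigma_{k,r}=\min\{t:q_k(t)\ge r\}$. None of these quantities depends on the actual load.

\begin{definition}
\label{def:policy}
The \emph{virtual-deadline policy} runs on traffic $ca$ with $c=22L+2$. Each vehicle is marked \emph{shared} with probability $(22L+1)/c$, and \emph{reserved} for each given class with probability $1/(cK)$. A shared vehicle receives the active task whose next replica is due earliest, if there is one. A reserved vehicle is assigned by BETA within its class.
\end{definition}

This is a utility policy. For a shared vehicle, take $U=1/\sigma_{k,r+1}$ if that time is defined, and $U=-1-r$ otherwise.

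\begin{theorem}
\label{thm:log}
We have $c_{\rm util}(K)=\Theta(\log K)$. More precisely:
\begin{enumerate}
\item For $K\ge2$ and $c=44\ln K+376$, the virtual-deadline policy serves $(n,ca)$ whenever $(n,a)$ is feasible.
\item For all sufficiently large $K$ there are deadlines, a non-increasing profile $a$ and loads $n^{(1)},\dots,n^{(K)}$ such that each $(n^{(j)},a)$ is feasible, but for $c\le(\ln K)/10$ no single utility policy serves all the pairs $(n^{(j)},ca)$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendices~\ref{app:upper} and~\ref{app:lower}.
\end{IEEEproof}

\begin{remark}
The two logarithms have the same origin: a hazard of order $\ln K$ shrinks a class by a power of $K$. In the upper bound, this lets a $1/K$ share of the vehicles finish the class. In the lower bound, one unknown class is enlarged almost $K$-fold and needs that much hazard early. A utility policy cannot respond to a larger class by giving each of its tasks more replicas, so it must provide for all classes in advance.
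\end{remark}

\section{Implications on Road Traffic: The Value of a Steady Flow}
\label{sec:road}
The profiles in both lower bounds vary over many orders of magnitude. Some unbounded variation is necessary.

\begin{theorem}
\label{thm:steady}
There is a utility policy, depending on neither the load nor the traffic, that serves $(n,48\Gamma a)$ whenever $(n,a)$ is feasible and $\sup a\le\Gamma\inf a$.
\end{theorem}

Even with a constant flow, however, the optimality of BETA does not carry over.

\begin{theorem}
\label{thm:gap}
Let $a\equiv1$ and $(d_1,d_2)=(1,13)$. For every utility policy and all large $m$, the expected number of violations exceeds the optimum by at least $0.06m$ on one of the loads $(1/6,2)$ and $(1/6,14)$.
\end{theorem}
\begin{IEEEproof}
Both theorems are proved in Appendix~\ref{app:steady}.
\end{IEEEproof}

\begin{remark}
Theorem~\ref{thm:gap} uses a preference reversal, as does the finite example in \cite{yu}. Here the loss grows linearly with the system. The second load is infeasible, so this theorem concerns the violation ratio itself, which is the objective of \cite{jiang}.
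\end{remark}

\section{Conclusions}
\label{sec:end}
With one deadline, BETA is optimal without knowledge of the traffic or the load. With $K$ deadlines and time-varying traffic, large systems pay for either kind of ignorance. In the worst case, a vanishing violation ratio costs exactly $K$ times the traffic without a forecast. It costs $\Theta(\log K)$ times the traffic for a load-independent utility policy with a forecast. Under steady traffic, the conjecture of \cite{jiang}, read through Definition~\ref{def:utility}, fails as a claim of optimality but holds for feasible loads up to a constant factor.

The violation ratios in the examples for Theorems~\ref{thm:K} and~\ref{thm:log} are bounded away from zero but very small. It remains to find the factors for a fixed positive target ratio, the constant in Theorem~\ref{thm:log}, and the best dependence on $\Gamma$ in Theorem~\ref{thm:steady}.

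\appendices

\section{Proofs for Section~\ref{sec:fluid}}
\label{app:fluid}
\begin{IEEEproof}[Proof of Lemma~\ref{lem:traj}]
With positive probability no vehicle arrives, so $u>0$. A task with $r$ replicas finishes at rate $r$, and its $r$ replicas then leave the count. Hence $u'=-z$ and, summing over unfinished tasks,
\[
z'=b-\frac1m\,\mathbb{E}\sum_i\varphi(r_i)\le b-u\varphi(z/u)
\]
by Jensen's inequality. Finally, $\rho'=z'/u+\rho^2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:beta}]
Let $\tilde h=-\ln u$, so that $\tilde h'=\rho$. Put $\Delta=(\tilde h-h)_++(\rho-h')_+$. Then $\Delta(0)=0$. On each compact interval before blow-up, \eqref{eq:traj} and \eqref{eq:ode} give $\Delta'\le C\Delta$ for some constant $C$. Thus $\Delta=0$ and $u\ge u_b$.

Under BETA, the replica counts of the unfinished tasks differ by at most one. If there are $mY>0$ such tasks holding $mZ$ replicas, then $\sum_i r_i^2=mY\varphi(Z/Y)$. So $(Y,Z)$ has drift $(-Z,\,b-Y\varphi(Z/Y))$, and $(u_b,-u_b')$ solves the corresponding differential equation.

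Fix a small $\delta>0$. On $\{\delta\le Y\le\nu+1,\ 0\le Z\le A[0,d]+1\}$ the drift is Lipschitz, jumps have size $O(1/m)$, and their rate is $O(m)$. The martingale part, stopped on leaving this region, therefore has variance $O(1/m)$. As in \cite{kurtz}, the inequalities of Doob and Gronwall give uniform convergence in probability to $(u_b,-u_b')$, up to time $d$ or until $u_b$ reaches $2\delta$. The constants do not depend on $b\le a$. Since $Y$ is bounded and non-increasing, $u(d)\le\max\{u_b(d),2\delta\}+o(1)$. Let $\delta\to0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:clean}]
Let $w\le1$. Ignore earlier replicas, add dummy tasks if needed, thin the traffic to $\alpha$, and start BETA at the beginning of the interval. In \eqref{eq:ode}, $g=h+\ln\nu$ has $g(0)=g'(0)=0$ and $g''\ge\gamma e^g$, where $\gamma=\alpha/\nu-1/4\ge5/w^2$. Hence $(g')^2\ge2\gamma(e^g-1)$, and $g$ blows up within time
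\[
\int_0^\infty\frac{dg}{\sqrt{2\gamma(e^g-1)}}=\frac{\pi}{\sqrt{2\gamma}}<w.
\]
Apply Lemma~\ref{lem:beta}. For $w\ge1$, divide the tasks equally among $\lfloor w\rfloor$ unit intervals.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:tuned}]
At scale $m$, take a policy within one expected violation of the optimum, with class rates $b_k$. Mark a vehicle at time $t$ with class $k$ with probability $b_k(t)/a(t)$. Apply both parts of Lemma~\ref{lem:beta} to each class.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:K}}
\label{app:K}
With traffic $Ka$ and uniform marks, each class runs BETA on a Poisson stream of intensity $ma$. If $(n,a)$ is feasible, Lemma~\ref{lem:beta} gives $u_a(d_k)=0$ for every nonempty class, and then shows that this class has $o(m)$ expected violations. This proves part 1.

\subsection{The instances}
Fix $c<K$. Choose $\eta\in(0,1/3)$ such that
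\[
\zeta:=c/K+\eta<(1-\eta)(1-3\eta).
\]
Let $C$ be large in terms of $c$, $K$ and $\eta$, and set
\begin{gather*}
d_k=(\eta/C)^{K+1-k}\quad(0\le k\le K),\qquad n_k=d_k/C,\\
\beta=6/(\eta C),\qquad X=(1-3\eta)C.
\end{gather*}
Here $d_0$ is an auxiliary time, and $d_{k-1}=\eta n_k$. Let $W_k=[(1-\eta)d_k,d_k]$. The profile $a^{(j)}$ spreads mass $1$ uniformly on $[0,d_0]$, mass $\beta$ on each $W_k$ with $k\ne j$, and mass $\beta e^{-X}$ on $W_j$. It vanishes elsewhere. These intervals are disjoint.

To see that $(n,a^{(j)})$ is feasible, give $W_k$ to class $k$. For $k\ne j$, Lemma~\ref{lem:clean} applies because $\beta\eta d_k/6=n_k$. Give the burst on $[0,d_0]$ to class $j$ by BETA. W.h.p.\ each of its unfinished tasks then holds at least $1/n_j-2$ replicas. Any task that is unfinished when $W_j$ begins has hazard at least
\[
(C/d_j-2)(1-2\eta)d_j\ge(C-2)(1-2\eta)>X.
\]
By the law of large numbers for the thresholds, w.h.p.\ at most $mn_je^{-X}$ such tasks remain. Lemma~\ref{lem:clean} finishes them in $W_j$.

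\subsection{The lower bound}
Fix a policy and a scale $m$. Its behavior on $[0,d_0]$ has the same law under all the profiles $ca^{(j)}$. Choose a class $j$ that receives at most $mc/K$ vehicles there in expectation, and consider its trajectory under $ca^{(j)}$.

For large $C$ we have $cK\beta\le\eta$, so $z\le\zeta<1$ on $[0,d_{j-1}]$. Since $d_{j-1}=\eta n_j$,
\[
u(d_{j-1})\ge(1-\eta)n_j,\qquad \rho(d_{j-1})\le\frac{\zeta}{(1-\eta)n_j}.
\]
The traffic mass on $(d_{j-1},d_j]$ is $c\beta e^{-X}$. By \eqref{eq:traj}, as long as $u\ge n_je^{-X}$, the ratio $\rho$ grows by at most $c\beta/n_j$ on this interval. As $(-\ln u)'=\rho$ and $d_j/n_j=C$, during that time
\[
\ln\frac{n_j}{u(t)}\le\ln\frac1{1-\eta}+\frac{\zeta C}{1-\eta}+\frac{6c}{\eta}<X,
\]
where the last inequality holds for large $C$. By continuity $u$ never reaches $n_je^{-X}$, so $u(d_j)>n_je^{-X}$. Some $j$ is chosen for infinitely many $m$, and the policy does not serve $(n,ca^{(j)})$ for this $j$. \hfill\IEEEQED

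\section{Proof of Theorem~\ref{thm:log}, Part 1}
\label{app:upper}
We first show that the quotas \eqref{eq:quota} fit into the shared traffic for every feasible load. We then show that the reserved traffic finishes any class that has met its quota. Fix a feasible pair $(n,a)$ and a policy serving it, with class rates $b_{k,m}$.

\subsection{Virtual deadlines}
For every trajectory under $a$, the function $u$ is Lipschitz with constant $A[0,d_K]$. So \eqref{eq:virtual} implies $\tau_k<d_k$. Taking $t$ close to $\tau_k$, it also implies that for every $\varepsilon>0$ some trajectory has
\begin{equation}
\label{eq:ref}
u(0)\ge v_k,\qquad u(\tau_k)\ge u(0)/3,\qquad u(d_k)\le\varepsilon.
\end{equation}

Suppose $n_k\ge v_k$. The trajectories of the serving policy satisfy $\limsup_m u(\tau_k)\le n_k/2$. Otherwise, by the Lipschitz bound, a subsequence would satisfy \eqref{eq:virtual} at a fixed time beyond $\tau_k$. Every task finished by $\tau_k$ needs a replica returned by then, so
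\begin{equation}
\label{eq:need}
n_k\le2\liminf_{m\to\infty}\int F(\tau_k-t)\,b_{k,m}(t)\,dt.
\end{equation}
This holds for every feasible load with $n_k\ge v_k$. In particular, $0<\kappa_k\le2Q_k$.

\begin{lemma}
\label{lem:pack}
For every $t$, $\sum_{k:\,t\in I_k}n_k/Q_k\le22/3$.
\end{lemma}
\begin{IEEEproof}
We use the monotone likelihood ratio property of log-concave kernels \cite{karlin}. Since $F'/F$ is decreasing on $(0,\infty)$,
\begin{equation}
\label{eq:tp}
f_l(s)f_k(s')\le f_k(s)f_l(s')\quad\text{if }\tau_k\le\tau_l,\ s\le s'.
\end{equation}
Let $\mathcal S=\{k:t\in I_k\}$ be nonempty, and let $i,j\in\mathcal S$ have the smallest and the largest virtual deadline. Take $k\in\mathcal S$. Integrating \eqref{eq:tp} for the pair $(i,k)$ against $a(s')\,ds'$ over $s'\ge t$ gives
\[
f_k(s)(1-\Phi_i(t))\le f_i(s)(1-\Phi_k(t)),\qquad s\le t.
\]
So $f_k\le2f_i$ before $t$. Integrating \eqref{eq:tp} for the pair $(k,j)$ against $a(s)\,ds$ over $s\le t$ gives $f_k\le2f_j$ after $t$. Hence
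\[
\int a\max_{k\in\mathcal S}f_k\le2\Phi_i(t)+2(1-\Phi_j(t))\le8/3.
\]
By \eqref{eq:need} and $\sum_kb_{k,m}\le a$, the classes in $\mathcal S$ with $n_k\ge v_k$ contribute at most $16/3$. Each other class contributes at most $v_k/Q_k\le2/K$.
\end{IEEEproof}

\subsection{Shared vehicles}
Now run the virtual-deadline policy on $(n,ca)$. Lemma~\ref{lem:pack} gives $\sum_kn_kq_k(t)\le22L\,A[0,t]$ for all $t$.

Suppose an active task lacks a replica at its due time $\sigma$. Then every shared vehicle up to $\sigma$ received a replica due by $\sigma$. There are at most $22Lm\,A[0,\sigma]+O(1)$ such replicas. The number of shared vehicles is Poisson with mean $(22L+1)m\,A[0,\sigma]$, and $A[0,\sigma]>0$. As there are finitely many due times, w.h.p.\ this never happens. Thus each active class-$k$ task holds at least $\lfloor q_k(t)\rfloor$ replicas at every time $t$.

Fix a class and drop its index, so that $n$ now denotes $n_k$. A task unfinished at $t\le d$ has hazard at least $R(t)=\int_0^t\lfloor q\rfloor$. By construction $\int F(\tau-t)\,dq(t)=L$. Hence $q(\tau)\ge L$ and
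\begin{equation}
\label{eq:hazard}
R(\tau)=\sum_r(\tau-\sigma_r)\ge\sum_rF(\tau-\sigma_r)\ge L-1.
\end{equation}
For the last step, the part of the integral with $q\le1$ is at most $1$, and the part with $r\le q\le r+1$ is at most $F(\tau-\sigma_r)$.

\subsection{Reserved vehicles}
Fix $\varepsilon>0$ and a reference trajectory $(u,z)$ satisfying \eqref{eq:ref}. It stays fixed as $m\to\infty$. Put $\rho_0=z(\tau)/u(\tau)$, and note that $n\le Kv\le3Ku(\tau)$. The vehicles reserved for the class have intensity $ma/K$. We use two facts.
\begin{itemize}
\item If all tasks unfinished at a fixed time have hazard at least a constant $H$, then w.h.p.\ there are at most $mne^{-H}+o(m)$ of them.
\item If $N$ tasks are unfinished, the next $pN$ reserved vehicles raise the minimum replica count among unfinished tasks by at least $p$, unless all of them finish.
\end{itemize}

\emph{Step 1: w.h.p.\ every task unfinished at $\tau$ holds at least $2\rho_0+1$ replicas.} We may assume $\lfloor q(\tau)\rfloor<2\rho_0+1$. Since $q(\tau)\ge L$, this gives $\rho_0\ge1$ and $\lfloor q\rfloor\le3\rho_0$. Let $\theta=\tau-4/\rho_0$. By \eqref{eq:hazard}, $\theta>0$ and $R(\theta)\ge L-13$.

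We claim that $A[\theta,\tau]\ge z(\tau)/2$. If not, $z'\le a$ gives $z>z(\tau)/2$ on $[\theta,\tau]$. Then $u(\theta)>3u(\tau)\ge u(0)$, which is impossible.

The reserved mass on $[\theta,\tau]$ is therefore at least $\rho_0u(\tau)/(2K)$. Raising the minimum count by $\lceil2\rho_0+1\rceil\le4\rho_0$ requires mass at most
\[
4\rho_0\cdot3Ku(\tau)e^{13-L}=\frac{12e^{-4}\rho_0u(\tau)}{K}<\frac{\rho_0u(\tau)}{2K}.
\]
This proves Step 1.

\emph{Step 2: the class stays ahead of the reference.} For $t\in[\tau,d]$ let $y(t)=\rho_0+\int_\tau^ta/u$. This is finite, and $y\ge z/u$ by \eqref{eq:traj}. Let $t_j$ be the first time in $[\tau,d]$ at which $y=\rho_0+j/2$. Only finitely many $t_j$ exist. We show by induction that w.h.p.\ every task unfinished at $t_j$ holds at least $2\rho_0+1+j$ replicas. Step 1 is the case $j=0$.

Assume the claim up to $j$. Then unfinished tasks hold at least $2y(s)$ replicas at every time $s$ from $\tau$ to $t_{j+1}$, or to $d$ if $t_{j+1}$ does not exist. Their hazard at $s$ is at least $L-1+2\ln(u(\tau)/u(s))$. So w.h.p.\ their number is at most
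\begin{equation}
\label{eq:left}
m\,\frac{\delta u(s)^2}{Ku(\tau)}+o(m),\qquad \delta:=3K^2e^{1-L}<\frac14.
\end{equation}
If $t_{j+1}$ exists, put $J(s)=A[s,t_{j+1}]$. Some $s\in[t_j,t_{j+1}]$ has $J(s)>\delta u(s)^2/u(\tau)$. Otherwise, since $a=-J'$ and $u(t_j)\le u(\tau)$,
\[
\frac12=\int_{t_j}^{t_{j+1}}\frac au\le2\sqrt{\frac{\delta J(t_j)}{u(\tau)}}\le2\delta,
\]
a contradiction. For this $s$, the reserved vehicles in $(s,t_{j+1}]$ outnumber \eqref{eq:left} w.h.p. They raise the minimum count by one, which completes the induction.

Finally, \eqref{eq:left} at $s=d$ shows that the class has at most $\varepsilon m+o(m)$ expected violations. The policy does not depend on $\varepsilon$, so it serves $(n,ca)$. Here $c=22L+2=44\ln K+376$. \hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:log}, Part 2}
\label{app:lower}
We begin with two sample-path properties of utility policies.

\begin{lemma}
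\label{lem:mono}
Run one utility policy on loads $n\le n'$ with the same meetings and marks, and the same thresholds for common tasks. At all times, a task that is active under $n$ is active under $n'$ and holds at most as many replicas there.
\end{lemma}
\begin{IEEEproof}
Use induction over the meetings. While the comparison holds, a task active under $n$ has no larger hazard under $n'$, so it stays active there. The comparison of counts could first fail only if a vehicle goes under $n'$ to a task $i$ that is active in both systems with equal counts. Then $i$ has the same positive utility in both. Every competitor active under $n$ has no larger utility under $n$ than under $n'$, and ties are broken in the same order. So $i$ also receives the vehicle under $n$.
\end{IEEEproof}

For a given class, let $\ell(t)$ be the largest number of replicas given to any of its tasks by time $t$. Since the policy follows BETA within the class, every active task holds at least $\ell(t)-1$ replicas.

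\begin{lemma}
\label{lem:slow}
Let a class receive at most $V$ vehicles in $(s,t]$, where $t$ is at most its deadline. Let $G$ be a nonempty set of its tasks with thresholds above $t\Lambda$, where $\Lambda\ge\ell(s)+V/|G|+1$. Then $\ell(t)\le\Lambda$ and all of $G$ is unfinished at $t$.
\end{lemma}
\begin{IEEEproof}
Suppose $\ell$ first exceeds $\Lambda$ at a time in $(s,t]$. All hazards are then at most $t\Lambda$, so $G$ is unfinished. Each task in $G$ holds more than $\Lambda-1\ge\ell(s)+V/|G|$ replicas, which requires more than $V$ vehicles after $s$. This contradiction gives $\ell(t)\le\Lambda$, and hence also the second claim.
\end{IEEEproof}

\subsection{The instances}
Let $K$ be large and $d_k=K^{k-K-1}$ for $0\le k\le K$. The profile $a$ spreads mass $K$ uniformly on $[0,d_0]$ and mass $7$ on each $(d_{k-1},d_k]$. It is non-increasing, with total mass $8K$. The \emph{base load} is $n_k=d_k$. The load $n^{(j)}$ raises its $j$-th entry to $Kd_j/(10\ln K)$.

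Each $(n^{(j)},a)$ is feasible. For $k\ne j$, Lemma~\ref{lem:clean} finishes class $k$ in $(d_{k-1},d_k]$, because $7(1-1/K)/6\ge1$. Give the burst on $[0,d_0]$ to class $j$ by BETA. W.h.p.\ each of its unfinished tasks receives at least $5(\ln K)/d_j$ replicas. A task unfinished at $d_j/2$ then has hazard at least $(5/3)\ln K$, so w.h.p.\ at most $md_j/10$ tasks remain. Lemma~\ref{lem:clean} finishes them in $[d_j/2,d_j]$, where $a\ge7/d_j$.

\subsection{The lower bound}
Let $c\le(\ln K)/10$. Run a utility policy with traffic $ca$ on the base load and on all the $n^{(j)}$, coupled as in Lemma~\ref{lem:mono}. By the law of large numbers, the following hold w.h.p., simultaneously for all $j$.
\begin{itemize}
\item At most $0.81mK\ln K$ vehicles arrive in total, and at most $m\ln K$ arrive in $(d_{j-1},d_j]$.
\item The set $G_j$ of base class-$j$ tasks with thresholds above $1/20$ has size at least $0.95md_j$.
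\item Under $n^{(j)}$, the set $G_j'$ of class-$j$ tasks with thresholds above $0.9\ln K$ has size at least $md_jK^{0.1}/(20\ln K)$.
\end{itemize}
On this event, some class $j$ receives at most $0.81m\ln K$ vehicles under the base load. Apply Lemma~\ref{lem:slow} to it on $(0,d_{j-1}]$, with $G=G_j$ and $\Lambda=0.86(\ln K)/d_j$. The hypotheses hold for large $K$, because $0.81/0.95<0.86$ and $d_{j-1}\Lambda=0.86(\ln K)/K<1/20$. So at time $d_{j-1}$ some active class-$j$ task holds at most $\Lambda$ replicas. By Lemma~\ref{lem:mono} this is also true under $n^{(j)}$, where therefore
\[
\ell(d_{j-1})\le0.86(\ln K)/d_j+1.
\]
Now apply Lemma~\ref{lem:slow} under $n^{(j)}$ on $(d_{j-1},d_j]$, with $G=G_j'$, $V=m\ln K$ and $\Lambda=0.9(\ln K)/d_j$. This is allowed because, for large $K$,
\[
0.86\ln K+2d_j+20K^{-0.1}\ln^2K\le0.9\ln K.
\]
Hence every task in $G_j'$ misses its deadline, and $|G_j'|\ge md_1$ for large $K$. The expected numbers of violations under $n^{(1)},\dots,n^{(K)}$ thus sum to at least $(1-o(1))md_1$. They cannot all be $o(m)$. \hfill\IEEEQED

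\section{Proofs of Theorems~\ref{thm:steady} and~\ref{thm:gap}}
\label{app:steady}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:steady}]
For each $w\in\{2^g:g\in\mathbb Z\}$, group the classes with $2w\le d_k<4w$. During $(w,2w]$, run BETA on this group, using utility $1/(r+1)$ for its tasks and $-1-r$ for all others.

Let $\alpha=\inf a$, and let a nonempty group have total load $\nu$ and largest deadline $d$. Each task finished on time needs a replica returned by $d$. Feasibility therefore gives
\[
\nu\le\int_0^dF(d-t)a(t)\,dt\le\Gamma\alpha\min\{8w^2,4w\}.
\]
This is at most $48\Gamma\alpha w^2/6$, and for $w\ge1$ it is at most $48\Gamma\alpha\lfloor w\rfloor/6$. By Lemma~\ref{lem:clean}, the traffic $48\Gamma a$ on $(w,2w]$ can finish all but $o(m)$ of the group. By Lemma~\ref{lem:beta}, applied to the group as a single class with deadline $2w$, BETA does so.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:gap}]
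The load $(1/6,2)$ is feasible by Lemma~\ref{lem:clean}, using $[0,1]$ for class 1 and $[1,13]$ for class 2. On the load $(1/6,14)$, giving each vehicle a new class-2 task finishes an expected $m\int_0^{13}F-o(m)$ tasks on time.

W.h.p.\ fewer than $2m$ vehicles arrive in $[0,1]$. One of the first $2m$ class-2 tasks then has no replica throughout this interval, and it precedes every additional class-2 task. So, with common randomness, a utility policy makes the same decisions on $[0,1]$ for both loads. Let $mx$ be the expected number of vehicles that it gives to class 1 on the first load. On the second load this number is $mx+o(m)$.

If $x\le1/6$, the first load has at least $m(1/6-xF(1))\ge m/(6e)$ expected violations, while its optimum is $o(m)$.

If $x>1/6$, consider the second load. Giving a vehicle at time $t\le1$ to class 1 instead of class 2 lowers its probability of a timely return by
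\[
F(13-t)-F(1-t)\ge e^{-1}-e^{-13}.
\]
The expected number of tasks finished on time is then at most $m\int_0^{13}F-m(e^{-1}-e^{-13})/6+o(m)$. In both cases the excess over the optimum is at least $0.061m-o(m)$.
\end{IEEEproof}

\begin{thebibliography}{11}
\bibitem{jiang} Z.~Jiang, S.~Zhou, X.~Guo, and Z.~Niu, ``Task replication for deadline-constrained vehicular cloud computing: Optimal policy, performance analysis and implications on road traffic,'' arXiv:1711.11114, 2017.
\bibitem{edf} M.~L. Dertouzos, ``Control robotics: The procedural control of physical processes,'' in \emph{Proc. IFIP Congress}, 1974.
\bibitem{chen} L.~Chen and J.~Xu, ``Task replication for vehicular cloud: Contextual combinatorial bandit with delayed feedback,'' arXiv:1812.04575, 2018.
\bibitem{sun} Y.~Sun, S.~Zhou, and Z.~Niu, ``Distributed task replication for vehicular edge computing: Performance analysis and learning-based algorithm,'' arXiv:2002.08833, 2020.
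\bibitem{shroff} Y.~Sun, C.~E. Koksal, and N.~B. Shroff, ``On delay-optimal scheduling in queueing systems with replications,'' arXiv:1603.07322, 2016.
\bibitem{sls} K.~Glazebrook and A.~Washburn, ``Shoot-look-shoot: A review and extension,'' \emph{Oper. Res.}, vol.~52, no.~3, pp.~454--463, 2004.
\bibitem{yu} Z.~Yu, Y.~Xu, and L.~Tong, ``Deadline scheduling as restless bandits,'' arXiv:1610.00399, 2016.
\bibitem{kp} B.~Kalyanasundaram and K.~Pruhs, ``Speed is as powerful as clairvoyance,'' \emph{J. ACM}, vol.~47, no.~4, pp.~617--643, 2000.
\bibitem{phillips} C.~A. Phillips, C.~Stein, E.~Torng, and J.~Wein, ``Optimal time-critical scheduling via resource augmentation,'' \emph{Algorithmica}, vol.~32, pp.~163--200, 2002.
\bibitem{kurtz} T.~G. Kurtz, ``Solutions of ordinary differential equations as limits of pure jump Markov processes,'' \emph{J. Appl. Probab.}, vol.~7, pp.~49--58, 1970.
\bibitem{karlin} S.~Karlin, \emph{Total Positivity}. Stanford University Press, 1968.
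\end{thebibliography}

\end{document}
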